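# Sharp Pass/Fail Training Certificates for Progress Tasks from the Base Success Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a small per-step improvement raise the chance of finishing a task on time? We study progress tasks with unknown state-dependent rates, a goal state, and a deadline $H$. Training adds $m$ to every advance probability. The only other numerical input is a lower bound on the base policy's success rate. Without setbacks, the probit of success rises by at least $m\sqrt{2H}$, and the constant $\sqrt2$ is optimal. If base failure is also at most $e^{-2}$, the failure exponent $\Lambda=-\ln\mathbb P(\text{failure})$ satisfies $\sqrt{\Lambda(m)}\ge\sqrt{\Lambda(0)}+m\sqrt H$. A single bottleneck attains this curve as $H\to\infty$ with $m\sqrt H$ fixed. Policy-independent one-step setbacks change the scale: at $m=t/\ln H$, the best guaranteed multiplier of a fixed base exponent converges to $e^{\gamma t}$, where $\gamma\approx3.591$ solves $\gamma\ln\gamma=\gamma+1$. One restart state can remove all amplification by the horizon. The setback-free bounds give completion-probability thresholds for choosing between training sources. No bound on the variation of the rates is assumed, and optimality refers to this unrestricted class.

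## 1 Introduction

EnvAudit (Anonymous, n.d.) bounds the value of a training run before the run takes place. Its target is a chain that advances or stays put at each of $H$ steps. Training adds a common amount $m$ to the advance probabilities, and adjacent base rates differ by at most $\kappa$. The score is the expected fraction of the chain covered.

Many tasks give no partial credit: the agent reaches a goal by the deadline or fails. For such rules, EnvAudit obtains only the sign of the gain and leaves a quantitative certificate open (its Section 6 and Appendix E.4). We supply that certificate and determine how far it extends beyond chains that never move backward.

**The question and the difficulty.** *If the base policy passes with probability at least $u$, what pass rate does a shift of $m$ guarantee?* With equal rates, this is a question about binomial tails. With unequal rates, one slow state may decide the outcome. The success event is then not symmetric in the time steps, and expected progress says little about it. With setbacks, the agent may also spend nearly the whole horizon in one trap.

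**Main contribution.** We prove three results.

1. Without setbacks, the probit of success gains at least $m\sqrt{2H}$, with the optimal constant. For $u\ge1-e^{-2}$, we find the exact limiting worst-case curve and prove that it is a valid bound at every horizon (Theorem 1).
2. With one-step setbacks, the shift needed for a fixed improvement grows from order $H^{-1/2}$ to order $1/\ln H$. We find the exact limiting worst-case curve for every fixed $u\in(0,1)$ (Theorem 2).
3. With one restart state, the gain can stay below $2m$ however long the horizon is (Proposition 4).

Corollary 3 turns the first result into a budget decision.

**Why one number suffices.** In a setback-free task, the pass probability is the volume of a region on a sphere. Training moves the boundary of that region outward at no less than unit speed, whatever the rates are. Isoperimetry then bounds the new volume in terms of the old volume alone.

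## 2 Related work

**Comparison in a shared unknown environment.** EnvAudit is the closest work, and we take its model and budget rule from it. Worst-case improvement over a baseline was studied by Petrik et al. (2016). Policy comparison is computationally hard in general robust Markov decision processes (Engelen et al., 2026). Our bounds are closed formulas for a structured class, conditional on the base value.

**Sharp thresholds.** Monotone events on $n$ independent bits with a transitive symmetry have threshold width $O(1/\ln n)$ (Talagrand, 1994; Friedgut & Kalai, 1996). Rossignol (2006) sharpened the constants. Our events lack that symmetry, and our proofs do not estimate influences. Tail bounds for sums of geometric variables (Janson, 2018) take the mean and the smallest rate as inputs. Neither is supplied here.

**Passage times and isoperimetry: the technical foundation.** We use three established results, each stated where it is needed:

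- spherical isoperimetry in Gaussian form (Bakry & Ledoux, 1996);
- the Karlin–McGregor–Keilson passage-time theorem (Fill, 2009);
- an ordering of sums of exponential variables (Bon & Păltănea, 1999).

Ding et al. (2010) use the passage-time theorem to study sharp transitions in time, whereas we vary the forward rates. Our matrix interpolation step follows Kingman (1961). The exponential escape law in our trap example is a familiar phenomenon (Barrera et al., 2009).

## 3 Pass/fail utility and the supplied information

A *world* has states $0,\dots,k$. The agent starts at $0$, and the goal $k\ge1$ is absorbing. At shift $s\in[0,m]$ and state $i<k$, the agent advances with probability $b_i+s$, moves back one state with probability $\nu_i$, and otherwise stays. We require

$$b_i>0,\qquad \nu_i\ge0,\qquad \nu_0=0,\qquad b_i+m+\nu_i\le1. \tag{1}$$

The base policy has $s=0$, and the trained policy has $s=m>0$. A world is *setback-free* if every $\nu_i$ is zero. Let $T_s$ be the time needed to reach $k$, and put

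$$J(s)=\mathbb P(T_s\le H),\qquad \Lambda(s)=-\ln(1-J(s)).$$

**The information contract.** The auditor knows $H$, $m$, and a lower bound on $J(0)$. The goal and the rates are unknown. The best possible certificate is therefore

$$\mathcal L_H(x,m)=\inf\{\Lambda(m):\ \Lambda(0)\ge x\},$$

where the infimum runs over all worlds. We write $\mathcal L^0_H$ for the infimum over setback-free worlds.

The lower bounds also hold when training adds *at least* $m$ at each state. Indeed, a chain started at $i$ must pass through $i+1$, so the chance of finishing within $n$ steps is nondecreasing in the starting state. Induction on $n$ then shows that moving probability from staying to advancing cannot lower it.

**Relation to EnvAudit.** There, $b_i=\lambda_i+\eta\beta_i$ and $m=\eta d$. Here $\eta$ is the action advantage, $\beta_i=1/4+i/(4H)$ is the base action probability, and $d\le1/4$ is the policy shift. A setback-free world is that chain with score $\mathbf 1\{i\ge k\}$. We drop the bound $\kappa$ and add the bound on $J(0)$.

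Table 1: Guarantees by type of dynamics. $\Phi$ is the standard normal distribution function.

| Dynamics | Base information | Guarantee | Validity |
|---|---|---|---|
| No setbacks | $J(0)\ge u>0$ | $J(m)\ge\Phi(\Phi^{-1}(u)+m\sqrt{2H})$ | Every $H$ |
| No setbacks | $\Lambda(0)\ge x\ge2$ | $\Lambda(m)\ge(\sqrt x+m\sqrt H)^2$ | Every $H$ |
| One-step setbacks | $\Lambda(0)\ge x>0$ | $\Lambda(t/\ln H)\ge xe^{\gamma t}-o(1)$ | Fixed $x,t$; $H\to\infty$ |

## 4 A sharp certificate without setbacks

**Theorem 1 (Pass/fail gain and an attaining bottleneck).** *Every setback-free world with $J(0)>0$ satisfies*

$$\Phi^{-1}(J(m))\ge\Phi^{-1}(J(0))+m\sqrt{2H}. \tag{2}$$

*If $\Lambda(0)\ge2$, it also satisfies*

$$\sqrt{\Lambda(m)}\ge\sqrt{\Lambda(0)}+m\sqrt H. \tag{3}$$

*The constant $\sqrt2$ in (2) cannot be replaced by a larger absolute constant. For every $x\ge2$ and $t>0$,*

$$\lim_{H\to\infty}\mathcal L^0_H(x,t/\sqrt H)=(\sqrt x+t)^2. \tag{4}$$

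**Proof of (2): success as a volume.** Since $J(0)>0$, we have $k\le H$. Write $p_i=b_i+s$, and let $E_0,\dots,E_H$ be independent standard exponential variables.

The number of failed attempts at state $i$ is geometric. It has the law of a Poisson variable with random mean $(1/p_i-1)E_i$. Hence $T_s-k$ has the law of the number of arrivals of an independent unit-rate Poisson process up to time $\sum_{i<k}(1/p_i-1)E_i$.

That number is at most $H-k$ exactly when arrival $H-k+1$ comes later. Representing this arrival time by $E_k+\dots+E_H$ gives

$$J(s)=\mathbb P\Big(\sum_{i<k}\frac{E_i}{b_i+s}\le\sum_{i=0}^H E_i\Big).$$

For equal rates, this is the classical binomial–beta identity.

Each $E_i$ is the squared modulus of a standard complex Gaussian. So $J(s)$ is the normalized volume of

$$A_s=\{z\in\mathbb S^{2H+1}\subset\mathbb C^{H+1}:Q_s(z)\le1\},\qquad Q_s(z)=\sum_{i<k}\frac{|z_i|^2}{b_i+s}.$$

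**Proof of (2): training as an enlargement.** Put $W=\sum_{i<k}|z_i|^2/(b_i+s)^2$, so that $\partial_sQ=-W$. The Euclidean gradient of $Q$ has squared length $4W$ and radial component $2Q$. Its spherical gradient therefore has length $2\sqrt{W-Q^2}$. Along any smooth curve $z(s)$ on the sphere with speed at most one,

$$\frac{d}{ds}Q_s(z(s))\le-W+2\sqrt{W-Q^2}=1-Q^2-\big(\sqrt{W-Q^2}-1\big)^2.$$

The right side is nonpositive whenever $Q\ge1$. A curve that starts in $A_0$ thus satisfies $z(s)\in A_s$ throughout. Taking geodesics shows that $A_m$ contains the $m$-neighborhood of $A_0$.

We now apply the Gaussian isoperimetric inequality for the unit sphere $\mathbb S^n$, whose Ricci curvature is $n-1$ (Bakry & Ledoux, 1996). It states that the geodesic $m$-neighborhood of a set of normalized volume $\Phi(y)$ has normalized volume at least $\Phi(y+m\sqrt{n-1})$. Taking $n=2H+1$ proves (2). ∎

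**Outline of the remaining claims.** Let $h=\mathbb P(T_s=H\mid T_s\ge H)$ and $D=\mathbb E[T_s\mid T_s>H]-\mathbb ET_s$. A common shift obeys the exact identity

$$\Lambda'(s)=H\frac{h}{1-h}+D. \tag{5}$$

Appendix A proves (5) and shows that $Dh/(1-h)\ge\Lambda$ once $\Lambda\ge2$. The arithmetic–geometric mean inequality then gives $\Lambda'\ge2\sqrt{H\Lambda}$, which integrates to (3).

The attaining world has one state with rate of order $H^{-1/2}$ and is nearly deterministic elsewhere. Training speeds up the slow state and leaves more time to pass it. These two effects give the two factors in $(\sqrt x+t)^2$. Appendix C.1 verifies this and proves both optimality claims.

## 5 From setbacks to budget decisions

### 5.1 The exact limiting certificate with one-step setbacks

**Theorem 2 (Logarithmic amplification and an attaining trap).** *Let $\gamma\approx3.591$ solve $\gamma\ln\gamma=\gamma+1$. For every fixed $x>0$ and $t>0$,*

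$$\lim_{H\to\infty}\mathcal L_H(x,t/\ln H)=xe^{\gamma t}. \tag{6}$$

*The limit is attained by worlds in which $b_i$ does not depend on $i$.*

Suppose, for example, that the pass rate must rise from 90% to 99%, which doubles $\Lambda$. Without setbacks, the smallest shift that guarantees this is asymptotically

$$\frac{(\sqrt2-1)\sqrt{\ln10}}{\sqrt H}\approx\frac{0.63}{\sqrt H}.$$

With setbacks, it is asymptotically $\ln2/(\gamma\ln H)\approx0.19/\ln H$. No bound on the variation of the forward rates can improve the second figure, because the attaining worlds have $\kappa=0$.

**Proof outline.** After passing to continuous time, the completion time is a sum of independent exponential variables. We control the product of their $n$ largest means, for every $n$, through the minors of a totally nonnegative matrix. If all the means are small, the completion time is concentrated and training makes success almost certain. Otherwise, training contracts the slow part by nearly $e^{-\gamma t}$ in stochastic order. Appendix B proves this lower bound, and Appendix C.2 constructs the trap.

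### 5.2 Choosing between sources

Consider sources A and B with shifts $m_A>m_B>0$, in a world that satisfies (1) at $m=m_A$. Source $a$ completes within budget with probability $q_a>0$ and otherwise returns the base policy. As in EnvAudit, its utility is $q_ag_a$, where $g_a=J(m_a)-J(0)$. Source B is strictly better exactly when $q_A/q_B<r_*:=g_B/g_A$.

**Corollary 3 (Completion thresholds for pass/fail targets).** *Let $0<u<1$. Every setback-free world with $J(0)\ge u$ satisfies*

$$\frac{\Phi\big(\Phi^{-1}(u)+m_B\sqrt{2H}\big)-u}{1-u}\le r_*<1. \tag{7}$$

*If $x=-\ln(1-u)\ge2$, it also satisfies*

$$r_*\ge1-\exp\big(-Hm_B^2-2m_B\sqrt{Hx}\big). \tag{8}$$

*For $m_B=t/\sqrt H$ and $H\to\infty$, (8) is the best threshold that holds for every $m_A$.*

**Proof.** Applying (2) from $0$ to $m_B$, and then from $m_B$ to $m_A$, gives $0<g_B<g_A$. Since $g_A\le1-J(0)$,

$$1-r_*\le\frac{1-J(m_B)}{1-J(0)}.$$

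Bound the numerator by (2) or (3). Each resulting quotient is nonincreasing in $J(0)$; for (2), this is log-concavity of $1-\Phi$. We may therefore replace $J(0)$ by $u$. Appendix C.1 proves the last claim. ∎

**EnvAudit's two sources.** These have $m_A>m_B>0.0499$, and their completion ratios at the two budgets are $0.64$ and $1$. The left side of (7) exceeds $0.64$ when $u=1/2$ and $H\ge200$. It also does so when $u=0.01$ and $H\ge1500$. In both cases B wins at the smaller budget and A wins at the larger one. The budget reversal thus extends to every such pass/fail goal, with no condition on $\kappa$.

## 6 Where the certificates stop

**Long setbacks remove the amplification.** Theorem 2 depends on backward moves being short.

**Proposition 4 (One restart state).** *Fix $0<u<1$ and $0<m\le1/4$. Allow one state to return the agent to $0$ with a policy-independent probability. There are such tasks for which, as $H\to\infty$,*

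$$J(0)\to u,\qquad J(m)\to\frac{u+2m}{1+2m}<u+2m.$$

**Proof.** Take $k-1=\lfloor2H/5\rfloor$, with $b_i=1/2$ and no setbacks for $i<k-1$. At state $k-1$, let $b_{k-1}=u/2$ and restart with probability $(1-u)/2$.

At shift $s\in\{0,m\}$, the law of large numbers shows that one ascent takes at most $4H/5+o(H)$ steps, with probability tending to one. Two ascents likewise take at least $16H/15-o(H)$ steps. The stay at $k-1$ has mean at most two. So $J(s)$ tends to the probability that the first exit from $k-1$ is forward, which is $(u+2s)/(1+2s)$. ∎

**Some base information is necessary.** Take a setback-free world with $b_i=1/2$ and $k=H$. For fixed shifts $m_B<m_A<1/2$, both gains tend to zero. So does $r_*\le((1/2+m_B)/(1/2+m_A))^H$. Without a lower bound on $J(0)$, no positive horizon-uniform bound exists, even at $\kappa=0$.

**Inequality (3) needs a restriction.** Take a setback-free world with $b_i=1/2$, and choose $k$ so that $J(0)\to\Phi(y)$. The central limit theorem gives $J(t/\sqrt H)\to\Phi(y+2t)$. At $y=0$, the initial slope in $t$ is $\sqrt{2/\pi}$, while (3) would require the larger slope $\sqrt{\ln2}$. Hence (3) fails at base success $1/2$. The same example shows that, on this scale, the probit gain in (2) is within a factor $\sqrt2$ of the best possible at every base success rate.

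## 7 Discussion and conclusion

For pass/fail progress tasks, the base success rate can replace local information about transitions. What it certifies depends on how progress can be lost. In the worst case, a fixed improvement needs a shift of order $H^{-1/2}$ without setbacks and of order $1/\ln H$ with one-step setbacks. With a restart, the shift must stay bounded away from zero.

The bound on $J(0)$ is target evidence that EnvAudit does not use. It can be estimated from base-policy outcomes before training. We assume that training helps at every state, and we give only lower bounds on the gain. Extra information, such as a floor on the rates, may permit better constants. Two questions remain open: the exact limit in (4) for $x<2$, and a sharp finite-horizon form of (6).

## AI use statement

An AI system produced the results, proofs, and text. They have not been refereed or formally verified.

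## Reproducibility statement

Sections 4–6 and Appendices A–C contain the full proofs. All numerical values are evaluations of the displayed formulas.

## References

Anonymous. EnvAudit: Auditing the training utility of synthetic agent environments under a fixed budget. Under review, n.d.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

J. Barrera, O. Bertoncini, and R. Fernández. Abrupt convergence and escape behavior for birth and death chains, 2009. arXiv:0903.1832.

J.-L. Bon and E. Păltănea. Ordering properties of convolutions of exponential random variables. *Lifetime Data Anal.* 5, 1999.

J. Ding, E. Lubetzky, and Y. Peres. Total variation cutoff in birth-and-death chains. *Probab. Theory Related Fields* 146, 2010. arXiv:0801.2625.

K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes, 2026. arXiv:2608.17929.

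J. A. Fill. The passage time distribution for a birth-and-death chain: Strong stationary duality gives a first stochastic proof. *J. Theoret. Probab.* 22, 2009. arXiv:0707.4042.

E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.* 124, 1996.

S. Janson. Tail bounds for sums of geometric and exponential variables. *Statist. Probab. Lett.* 135, 2018.

J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.* 12, 1961.

M. Petrik, Y. Chow, and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret, 2016. arXiv:1607.03842.

R. Rossignol. Threshold for monotone symmetric properties through a logarithmic Sobolev inequality. *Ann. Probab.* 34, 2006. arXiv:math/0511607.

M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.* 22, 1994.

## A Proof of the failure-exponent bound

Fix a setback-free world with $k\le H$ and a shift $s\in[0,m)$, so that $p_i=b_i+s\in(0,1)$. Write $T=T_s$, $\mu=\mathbb ET$, $f(n)=\mathbb P(T=n)$, and $h_n=\mathbb P(T=n\mid T\ge n)$.

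### A.1 The derivative identity

The generating function of $T$ is $\phi(z)=\prod_i p_iz/(1-(1-p_i)z)$. Logarithmic differentiation gives

$$\partial_s\ln\phi=\sum_i\frac1{p_i}-\sum_i\frac{z}{1-(1-p_i)z}=\mu-z^2\partial_z\ln\phi.$$

Thus $\partial_sf(n)=\mu f(n)-(n-1)f(n-1)$. Summing over $n\le H$ yields

$$J'=Hf(H)+\mathbb E[\mu-T;\,T\le H]=Hf(H)+\mathbb E[T-\mu;\,T>H].$$

Division by $\mathbb P(T>H)$ proves (5).

### A.2 The shape of the hazard

**Lemma 5.** *The sequence $(h_n)_{n\ge k}$ is nondecreasing and log-concave.*

**Proof.** Call a positive sequence $(a_n)_{n\ge0}$ *regular* if $x_n=\ln(a_{n+1}/a_n)$ is nonincreasing and convex. We first show that $(f(k+n))_{n\ge0}$ is regular.

Geometric sequences are regular, and termwise multiplication by one preserves regularity. Convolution with $q^n$ sends $a_n$ to $q^n\sum_{j\le n}q^{-j}a_j$. It therefore suffices to show that the partial sums $F_n$ of a regular sequence are regular.

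Convolution preserves log-concavity, so $y_n=\ln(F_{n+1}/F_n)>0$ is nonincreasing. With $y_{-1}=\infty$,

$$x_n=\Xi(y_{n-1},y_n),\qquad \Xi(v,w)=\ln(e^w-1)-\ln(1-e^{-v}).$$

The function $\Xi$ decreases in $v$ and strictly increases in $w$.

Suppose that $(y_n)$ is not convex. Take the least $n\ge1$ with

$$y_n-y_{n+1}>\Delta:=y_{n-1}-y_n\ge0.$$

Then $y_{n-2}\ge y_{n-1}+\Delta$ and $y_n-\Delta>y_{n+1}>0$. Setting $\xi(v)=\Xi(v+\Delta,v)$, we obtain

$$x_{n-1}\le\xi(y_n+\Delta),\qquad x_n=\xi(y_n),\qquad x_{n+1}<\xi(y_n-\Delta).$$

However, $\xi$ is concave on $(0,\infty)$, because

$$4\xi''(v)=\frac1{\sinh^2((v+\Delta)/2)}-\frac1{\sinh^2(v/2)}\le0.$$

Hence $x_{n-1}+x_{n+1}<2x_n$, contradicting the convexity of $(x_n)$.

Finally, $1/h_n=\sum_{j\ge0}f(n+j)/f(n)$. By regularity, each term is nonincreasing and log-convex in $n$. Sums preserve both properties. ∎

### A.3 The product inequality

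Put $h=h_H$, $c_n=\sum_{j\le n}h_j$, and $c=c_H$. Consider the points $(c_n,h_n)$ for $n\ge k-1$, the first of which is the origin. Their successive slopes are $1-h_n/h_{n+1}$. By Lemma 5, these slopes are nonnegative and nonincreasing. A supporting line at $n=H$ therefore gives

$$h_n\le h+\zeta(c_n-c)\quad(n\ge k-1),\qquad 0\le\zeta\le h/c. \tag{9}$$

The upper bound on $\zeta$ comes from the origin.

Define $w_n=\mathbb P(T\ge n\mid T>H)-\mathbb P(T\ge n)\ge0$, so that $\sum_nw_n=D$. For every $N\ge0$,

$$\sum_{n>N}\mathbb P(T\ge n\mid T>N)\,h_n=1.$$

Consequently,

$$\sum_{n>N}\mathbb P(T\ge n\mid T>N)\,h_nc_n=\mathbb E[c_T\mid T>N]=c_N+1.$$

Apply both identities with $N=H$ and with $N=0$. They give $\sum_nw_nh_n=c$ and

$$\sum_nw_nh_nc_n=c+\sum_{n\le H}h_nc_n=c+\frac12\Big(c^2+\sum_{n\le H}h_n^2\Big)\le c\Big(1+\frac{c+h}2\Big).$$

Multiplying (9) by $w_nh_n$ and summing now yields

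$$\sum_nw_nh_n^2\le hc+\zeta c\Big(1+\frac{h-c}2\Big)\le hc\,\max\Big\{1,\ \frac12+\frac{2+h}{2c}\Big\}. \tag{10}$$

Let $\ell=-\ln(1-h)/h$. The logarithmic mean of $1$ and $1-h$ lies between their geometric and arithmetic means, so

$$(1-h/2)^{-1}\le\ell\le(1-h)^{-1/2}. \tag{11}$$

Since $h_n\le h$ for $n\le H$, we have $\Lambda=-\sum_{n\le H}\ln(1-h_n)\le\ell c$.

Now assume $\Lambda\ge2$. Then $c\ge2/\ell$, and the left inequality in (11) gives

$$\frac12+\frac{2+h}{2c}\le\frac12+\frac{(2+h)\ell}4\le\ell.$$

The right side of (10) is thus at most $hc\ell$. By Cauchy–Schwarz and the right inequality in (11),

$$D\ge\frac{(\sum_nw_nh_n)^2}{\sum_nw_nh_n^2}\ge\frac{c}{h\ell}\ge\frac{\Lambda}{h\ell^2}\ge\frac{(1-h)\Lambda}{h}.$$

Together with (5), this gives $(\sqrt\Lambda)'\ge\sqrt H$. The condition $\Lambda\ge2$ persists because $\Lambda$ is nondecreasing. Integration over $[0,m)$ proves (3). ∎

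## B Proof of the lower bound with setbacks

### B.1 Spectral representation

Give each step an independent standard exponential duration, and let $\widetilde T_s$ be the resulting passage time. With $\mu(s)=\mathbb ET_s=\mathbb E\widetilde T_s$,

$$\mathbb E(\widetilde T_s-T_s)^2=\mu(s),\qquad \operatorname{Var}T_s\le\operatorname{Var}\widetilde T_s. \tag{12}$$

The continuous-time chain has birth rates $p_i=b_i+s$ and death rates $\nu_i$. Let $L$ be its negative generator, restricted to $\{0,\dots,k-1\}$. The passage-time theorem states that $\widetilde T_s$ has the law of a sum of independent exponential variables whose rates are the eigenvalues of $L$ (Fill, 2009, Theorem 1.1 and Remark 1.3(b)).

Let $S$ be upper bidiagonal, with $S_{ii}=\sqrt{p_i}$ and $S_{i,i+1}=-\sqrt{\nu_{i+1}}$. The tridiagonal matrices $L$ and $S^\top S$ have the same diagonal and the same products of opposite off-diagonal entries. They therefore have the same eigenvalues.

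The matrix $M=S^{-1}$ is upper triangular and nonnegative, with

$$M_{ij}^2=\frac1{p_i}\prod_{l=i+1}^j\frac{\nu_l}{p_l}\qquad(i\le j). \tag{13}$$

Write $\sigma_1(s)\ge\dots\ge\sigma_k(s)$ for its squared singular values. For independent standard exponential variables $E_j$,

$$\widetilde T_s\overset{d}{=}\sum_j\sigma_j(s)E_j,\qquad \mu(s)=\sum_j\sigma_j(s)=\sum_{i\le j}M_{ij}^2. \tag{14}$$

We also use the following comparison of Bon & Păltănea (1999). If $a_1\ge\dots\ge a_k>0$, all $a_j'>0$, and $\prod_{j\le n}a_j\le\prod_{j\le n}a'_j$ for every $n$, then

$$\sum_ja_jE_j\le_{\mathrm{st}}\sum_ja'_jE_j. \tag{15}$$

The $a'_j$ need not be sorted, since sorting them in decreasing order only increases their partial products.

### B.2 Contraction of partial products

**Lemma 6.** *For each $0<c<\gamma$ there is a constant $C$, depending only on $c$, with the following property. In every world, with $\alpha=e^{-cm}$ and for every $n\le k$,*

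$$\prod_{j\le n}\sigma_j(m)\le\min\Big\{e^{-mn}\prod_{j\le n}\sigma_j(0),\ \ \prod_{j\le n}C^{1-\alpha}\sigma_j(0)^\alpha\Big\}. \tag{16}$$

*Moreover, $\mu(m)\le e^{-m}\mu(0)$.*

**Proof.** We first bound single entries. Fix a nonzero entry and put $w=M_{ij}^2$. By (13),

$$-\partial_s\ln w=K:=\sum_{l=i}^j\frac1{p_l}\ge j-i+1.$$

This gives $w(m)\le e^{-m}w(0)$, and hence the bound on $\mu$.

The tangent to the logarithm at $\gamma$ gives $\gamma\ln y\le y+1$ for all $y>0$. Apply this to each factor of (13), using $\nu_l+p_l\le1$. The result is $\gamma\ln w\le K+1$.

Put $\delta=1/c-1/\gamma>0$. Let $R$ be the nonnegative upper triangular matrix with $R_{ij}^2=e^{1/\gamma-\delta(j-i)}$ for $i\le j$. Then $K/c=K/\gamma+\delta K\ge\ln(w/R_{ij}^2)$, so

$$\partial_s\ln(w/R_{ij}^2)\le-c\ln(w/R_{ij}^2).$$

After integration, we have the two entrywise bounds

$$M_{ij}(m)\le e^{-m/2}M_{ij}(0),\qquad M_{ij}(m)\le M_{ij}(0)^\alpha R_{ij}^{1-\alpha}. \tag{17}$$

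Entries that vanish do so for every $s$ and satisfy (17) trivially. Summing the norms of the diagonals of $R$ gives

$$\|R\|^2\le C:=e^{1/\gamma}(1-e^{-\delta/2})^{-2}.$$

We next pass to minors. Let $U_{ij}=\mathbf 1\{i\le j\}$. This matrix is a product of nonnegative elementary bidiagonal matrices, so all its minors are nonnegative. Its minor on rows $i_1<\dots<i_n$ and columns $j_1<\dots<j_n$ vanishes unless $i_a\le j_a$ for every $a$.

When $\nu_1,\dots,\nu_{k-1}>0$, the matrix $M$ is $U$ with positively rescaled rows and columns. Each minor of $M$ therefore equals the corresponding minor of $U$ times $\prod_aM_{i_aj_a}$. This formula extends to vanishing $\nu_l$ by continuity, and it also holds for $R$.

Let $\wedge^nM$ denote the matrix of $n\times n$ minors. It is nonnegative. By (17), $\wedge^nM(m)$ is bounded entrywise by $e^{-mn/2}\wedge^nM(0)$. It is also bounded by the entrywise geometric mean of $\wedge^nM(0)$ and $\wedge^nR$, with weights $\alpha$ and $1-\alpha$.

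For nonnegative matrices $P,Q$ and nonnegative unit vectors $v,v'$, Hölder's inequality gives

$$\sum_{a,b}v_av'_bP_{ab}^\alpha Q_{ab}^{1-\alpha}\le(v^\top Pv')^\alpha(v^\top Qv')^{1-\alpha}\le\|P\|^\alpha\|Q\|^{1-\alpha}.$$

Finally, $\|\wedge^nM\|^2=\prod_{j\le n}\sigma_j$ and $\|\wedge^nR\|^2\le C^n$. This proves (16). ∎

### B.3 From partial products to the deadline

Fix $x,t>0$, $0<c<\gamma$, and $0<\varepsilon<1/4$. Put $u=1-e^{-x}$ and $m=t/\ln H$. Take any world with $J(0)\ge u$, and abbreviate $\sigma_j=\sigma_j(0)$. All estimates below are uniform over such worlds.

From any state, a block of $H$ steps reaches the goal with probability at least $u$. Hence $\mu(m)\le\mu(0)\le H/u$.

**Case 1: $\sigma_1\le H^{1-\varepsilon/4}$.** By (12), (14), and Lemma 6, both $T_0$ and $T_m$ have variance at most $H^{2-\varepsilon/4}/u$. Chebyshev's inequality and $J(0)\ge u$ imply $\mu(0)\le H+H^{1-\varepsilon/8}/u$. Therefore

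$$H-\mu(m)\ge H-e^{-m}\mu(0)\ge(t-o(1))\frac{H}{\ln H}.$$

A second use of Chebyshev's inequality gives $1-J(m)=o(1)$.

**Case 2: $\sigma_1>H^{1-\varepsilon/4}$.** Let $n_0$ count the indices with $\sigma_j\ge H^{1-\varepsilon}$, so that $1\le n_0\le H^\varepsilon/u$. Define

$$\theta=(C/H^{1-\varepsilon})^{1-\alpha},\qquad N=n_0+\lceil n_0\ln(1/\theta)/m\rceil.$$

Then $\theta\to e^{-c(1-\varepsilon)t}<1$ and $N=O(H^\varepsilon\ln H)$. For $j\le k$, set

$$a'_j=\begin{cases}\theta\sigma_j,&j\le n_0,\\ \sigma_j+C,&n_0<j\le N,\\ \sigma_j,&j>N.\end{cases}$$

We claim that $\prod_{j\le n}\sigma_j(m)\le\prod_{j\le n}a'_j$ for all $n\le k$. For $n\le N$, use the second bound in (16), since $C^{1-\alpha}\sigma_j^\alpha\le a'_j$ for $j\le N$. For $n>N$, use the first bound, since $e^{-mn}\le\theta^{n_0}$.

Put $Y=\sum_{j\le n_0}\sigma_jE_j$ and $Z=\sum_{j>n_0}\sigma_jE_j$. By (15),

$$\widetilde T_0\overset d=Y+Z,\qquad \widetilde T_m\le_{\mathrm{st}}\theta Y+Z+Z',$$

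where $Z'\ge0$, $\mathbb EZ'\le CN$, and $\operatorname{Var}Z\le H^{2-\varepsilon}/u$.

Let $\Delta=H^{1-\varepsilon/3}$ and $y=H-\mathbb EZ$. Each of $|Z-\mathbb EZ|$, $Z'$, and $|\widetilde T_s-T_s|$ is at most $\Delta$ with probability $1-o(1)$. The density of $Y$ is at most $1/\sigma_1=o(1/\Delta)$. Consequently,

$$e^{-x}\ge1-J(0)\ge\mathbb P(Y>y+2\Delta)-o(1)\ge\mathbb P(Y>y)-o(1),$$

$$1-J(m)\le\mathbb P(\theta Y>y-3\Delta)+o(1)\le\mathbb P(Y>y/\theta)+o(1).$$

The first line forces $y>0$ for large $H$. A sum of independent exponential variables has a log-concave survival function, equal to one at zero. Thus $\mathbb P(Y>y/\theta)\le\mathbb P(Y>y)^{1/\theta}$.

In both cases,

$$1-J(m)\le\exp\big(-xe^{c(1-\varepsilon)t}\big)+o(1).$$

Letting $H\to\infty$, and then $c\uparrow\gamma$ and $\varepsilon\downarrow0$, proves the lower bound in (6). ∎

## C Attaining worlds

### C.1 A single bottleneck

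Fix $a,t>0$ and put $m=t/\sqrt H$. For large $H$, take the setback-free world

$$k=\lfloor H-(a+3t)\sqrt H\rfloor,\qquad b_0=a/\sqrt H,\qquad b_i=1-3m\quad(1\le i<k).$$

Consider a shift $v/\sqrt H$ with $0\le v\le t$. The total time spent at states $1,\dots,k-1$ has mean $H-(a+v)\sqrt H+O(1)$ and variance $O(\sqrt H)$. The time spent at state $0$, divided by $\sqrt H$, converges in law to an exponential variable of rate $a+v$. Hence

$$\Lambda(v/\sqrt H)\to(a+v)^2. \tag{18}$$

Taking $a>\sqrt x$ and letting $a\downarrow\sqrt x$ gives the upper bound in (4). Inequality (3) gives the lower bound.

Suppose that (2) held with a constant $C'$ in place of $\sqrt2$. Taking $t=a$ in (18) would give

$$\Phi^{-1}(1-e^{-4a^2})-\Phi^{-1}(1-e^{-a^2})\ge C'a.$$

Since $\Phi^{-1}(1-e^{-y^2})\sim\sqrt2\,y$ as $y\to\infty$, this forces $C'\le\sqrt2$. When $t\le a$, these worlds are legal in EnvAudit's own action model, with $\eta=4m$, $d=1/4$, and $\kappa=1$.

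For Corollary 3, build the world with $t_A>t$ in place of $t$. Take $m_A=t_A/\sqrt H$ and $m_B=t/\sqrt H$. By (18),

$$r_*\to\frac{1-e^{-t^2-2at}}{1-e^{-t_A^2-2at_A}}.$$

Letting $t_A\to\infty$ and $a\downarrow\sqrt x$ recovers the right side of (8). ∎

### C.2 A trap of logarithmic length

Fix $x,t>0$. Put $m=t/\ln H$ and $k=\lceil\ln H/\ln\gamma\rceil$. For $p\in[1/5,1/4]$, let $b_i=p$ for all $i$, and let $\nu_i=1-p-3m$ for $i\ge1$.

At shift $s\in\{0,m\}$, write $\rho=(1-p-3m)/(p+s)$, which exceeds $2$ for large $H$. By (13), $M_{ij}^2=\rho^{j-i}/(p+s)$. Summing geometric series gives

$$\mu(s)=(1+o(1))\frac{\rho^{k-1}}{(p+s)(1-1/\rho)^2}. \tag{19}$$

The block $i\le k/2\le j$ of $M$ has rank one and carries a fraction $1-o(1)$ of this sum. Thus $\sigma_1(s)/\mu(s)\to1$. Since $\mu(s)\to\infty$, (12) and (14) show that $T_s/\mu(s)$ converges in law to a standard exponential variable. These estimates are uniform in $p$, so

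$$1-J(s)=e^{-H/\mu(s)}+o(1). \tag{20}$$

Let $p_*=1/(1+\gamma)\in(1/5,1/4)$. By (19) and (20), $J(0)\to0$ for fixed $p<p_*$, and $J(0)\to1$ for fixed $p>p_*$. Continuity therefore provides $p_H\to p_*$ with $\Lambda(0)=x$ for all large $H$. Along this sequence, $H/\mu(0)\to x$ and

$$\frac{\mu(0)}{\mu(m)}=(1+o(1))\Big(1+\frac m{p_H}\Big)^k\to\exp\Big(\frac{t}{p_*\ln\gamma}\Big)=e^{\gamma t}.$$

Equation (20) now gives $\Lambda(m)\to xe^{\gamma t}$. This completes the proof of Theorem 2. ∎
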